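# Mixing for Born-Infeld (BI): Phase Space Volume Bounds the Mixing Time of Bouncing Energy-Conserving Descent on the Sphere and the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-conserving descent predicts its results from phase space volumes, on the premise that its dynamics mixes. We prove this premise, with a rate, for continuum Born-Infeld dynamics with random bounces at Poisson times. The theorem covers every smooth positive loss on a round sphere or cubic torus of dimension $n\ge2$, at any energy at least twice the maximal loss. The number of bounces needed to mix is at most the normalized phase space volume, times logarithms and a polynomial in $n$ and in the ratios of the smoothness and bounce parameters. No convexity or isoperimetric assumption is made, and the bound on the relaxation time is attained up to a factor $O(n^2)$.

For a fixed loss with finitely many nondegenerate global minima, shifted to have minimum $\varepsilon$, relaxation takes of order $\log^2(1/\varepsilon)$ bounces, and the predicted distribution over basins follows. If the minimum is zero and the run instead stops at a vanishing loss threshold, the prediction fails: minima with isotropic Hessians $m_I^2\,\mathrm{Id}$ are selected in proportion to $m_I^{2-n}$ rather than $m_I^{-n}$.

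## 1. Introduction and Summary

A local optimizer for a non-convex loss $F(\Theta)$ should spend its time where the loss is small, and yet keep crossing the barriers between basins. For thermal noise these goals conflict. Overdamped Langevin dynamics needs a temperature of order $\varepsilon$ to equilibrate within $\varepsilon$ of the minimal loss. If a barrier separates two global minima, its relaxation time is then exponential in $1/\varepsilon$ (Holley et al., 1989).

De Luca & Silverstein (2022) proposed energy-conserving descent (ECD) as an alternative. Their prototype, Bouncing Born-Infeld (BBI), moves without friction under the speed limit $\sqrt V$, where $V=F-\Delta V$, and occasionally randomizes its direction. Its phase space density is approximately $V^{-n/2}$, which favors low loss and gives a minimum with Hessian $H_I$ the weight $(\det H_I)^{-1/2}$.

These predictions apply only after a mixing time $t_{\rm mix}$, which that work left to experiment. It also identified the obstacle: a large region of phase space is useless if it can be entered only through a tiny hole.

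In this work we show that BI phase space has no tiny holes. The square root of a smooth nonnegative function is Lipschitz, however close to zero the function comes. This forces every bottleneck to be wide, with a constant that loses nothing exponential in the dimension.

Our **contributions** concern the exact BI flow with Poisson bounces, on a sphere or torus, at energy $E\ge2\max V$:

- We bound the mixing time by the normalized phase space volume $N$, for every smooth $V>0$, and show that the bound is nearly sharp (Theorem 2.1 and Table 1).
- We prove the predicted distribution over nondegenerate minima when $\min V$ is small and positive (Corollary 4.1).
- We prove that a different distribution results when $\min V=0$, the minima are isotropic, and the run is stopped at small loss (Theorem 4.2).

**Table 1.** Bounces needed to mix for $V=F+\varepsilon$ as $\varepsilon\to0$. The smooth function $F$, with $\min F=0$, and the parameters are fixed. High local minima are arbitrary.

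| Zero set of $F$ | Lower bound (order) | Upper bound (order) |
|---|---|---|
| Arbitrary | – | $\varepsilon^{-n/2}\log^2(1/\varepsilon)$ |
| Finitely many nondegenerate points | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)\log\log(1/\varepsilon)$ |
| Two or more $d$-manifolds, $d\ge1$, with quadratic growth | $\varepsilon^{-d/2}$ | $\varepsilon^{-d/2}\log^2(1/\varepsilon)$ |

The later ECD optimizer of De Luca et al. (2023) also assumes mixing. The closest rigorous work is Sun et al. (2026), which computes ECD hitting times for one-dimensional double wells. Engquist et al. (2023) study a diffusion with a similar invariant density; they assume growth conditions on the loss, and their decay rate degenerates polynomially with the regularization. Integrals like $\int V^{-n/2}$ also govern certified Lipschitz optimization (Bachoc et al., 2021), for algorithms that store a partition of the domain.

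Hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023; Eberle & Lörler, 2024) converts a Poincaré inequality into a rate for kinetic dynamics, and §3.3 adapts that idea. Our main task is to prove the Poincaré inequality itself for an arbitrary landscape.

## 2. Speed-Limited Hamiltonian Dynamics with Bounces

Let $n\ge2$. The parameter space $\mathcal X$ is the round $n$-sphere of radius $\rho$ or the torus $\mathbb R^n/(2\pi\rho\mathbb Z)^n$. Put $R=(n-1)\rho/n$ for the sphere and $R=(n-1)\rho/\sqrt n$ for the torus. In both cases $R$ is comparable to the diameter. We write $\omega_n$ for the volume of the Euclidean unit ball. Except where a fixed loss is specified, $C$ denotes absolute constants.

Let $V>0$ be smooth. The BI Hamiltonian is $\sqrt{V(V+\Pi^2)}$, and we fix its value $E\ge2\max V$. Some such condition is necessary, since at lower energies $\{V<E\}$ can be disconnected. Define
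$$
b=1-V^2/E^2\in[\tfrac34,1],\qquad c=\sqrt{V/b}.
$$
On the energy shell $\Pi=(E/c)u$ with $|u|=1$. In flat coordinates Hamilton's equations become
$$
\dot\Theta=b\,c\,u,\qquad \dot u=-b\,\big(\nabla c-(u\cdot\nabla c)u\big). \tag{1}
$$
On either space, Maupertuis' principle says that the generator of the flow is $X=bX_0$. Here $X_0$ generates the unit-speed geodesic flow of the *Jacobi metric* $g=c^{-2}|d\Theta|^2$. The flow preserves the Liouville measure
$$
d\mu=b^{-1}c^{-n}\,d\Theta\,du,
$$
where $du$ is the uniform probability on directions. This is the phase space volume of De Luca & Silverstein (2022), divided by $n\omega_nE^{n-1}$. Let $\bar\mu$ be its normalized position marginal.

At the times of an independent Poisson process of rate $\gamma>0$, a *bounce* resamples $u$ uniformly. The positions at successive bounces form a Markov chain with kernel $K$, which is reversible for $\bar\mu$ (§3.3). Let $k_{\rm rel}$ be its inverse spectral gap, and let
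$$
k_{\rm mix}=\min\{k:\ \sup_\Theta\|K^k(\Theta,\cdot)-\bar\mu\|_{\rm TV}\le\tfrac14\}.
$$
The direction is uniform after each bounce, so this also measures mixing in phase space. These bounces take mean time $t_{\rm mix}=k_{\rm mix}/\gamma$.

Choose constants $L$ and $\Lambda$ such that, everywhere,
$$
\|\nabla^2V\|_{\rm op}\le L,\qquad |\nabla c|^2+c^2/R^2\le\Lambda^2 . \tag{2}
$$
The standard inequality $|\nabla V|^2\le2LV$ for nonnegative functions gives $|\nabla c|^2\le2L$. Hence $\Lambda^2=2L+2\max V/R^2$ is always allowed, *independently of $\min V$*. Finally put
$$
N=\frac{\Lambda^n}{\omega_n}\int_{\mathcal X}\frac{d\Theta}{b\,c^n},\qquad
\ell=1+\log\frac{\Lambda R}{\min c},\qquad
\Gamma=\max(\gamma,\Lambda,\sqrt L).
$$
Since $c\le\Lambda R$ and ${\rm vol}(\mathcal X)\ge\omega_nR^n$, we have $N,\ell\ge1$.

**Theorem 2.1.** *For every smooth $V>0$ on $\mathcal X$, every $E\ge2\max V$ and every $\gamma>0$,*
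$$
k_{\rm rel}\le C\,n^2\,(\Gamma/\Lambda)^2\,\ell\,N, \tag{3}
$$
$$
\tfrac12k_{\rm rel}\le k_{\rm mix}\le C\,\frac\Gamma\gamma\,k_{\rm rel}\Big(n\log\frac{n\Gamma}\Lambda+\log N\Big). \tag{4}
$$
*On either space and for every $n\ge2$, there are losses with $N$ and $\ell$ arbitrarily large for which $k_{\rm rel}\ge C^{-1}(\Gamma/\Lambda)^2\ell N$ whenever $\gamma=\Gamma$.*

We prove (3) and (4) in §3, and construct the examples in §A.4. Typically $N$ is exponential in $n$, though §4.2 gives multi-well losses for which it is polynomial.

## 3. Mixing: From Volume to Time

We use two properties of $\mathcal X$. For Lipschitz $\varphi\ge0$, and for Lipschitz $f$ with $\int f\,d\Theta=0$,
$$
n\omega_n^{1/n}\|\varphi\|_{\frac n{n-1}}\le\int\sqrt{|\nabla\varphi|^2+(n-1)^2\varphi^2/R^2},
\qquad \int f^2\le2R^2\int|\nabla f|^2 . \tag{5}
$$
The first is derived in §A.1. The second holds because the first nonzero Laplace eigenvalue of either space is $(n-1)^2/(nR^2)$.

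Call a Lipschitz function $r>0$ *admissible* if $|\nabla r|^2+r^2/R^2\le1$ almost everywhere, and write
$$
dv_r=r^{-n}d\Theta,\qquad \mathcal E_r(f)=\int|\nabla f|^2r^{2-n}d\Theta .
$$
By (2), $c/\Lambda$ is admissible. If $r$ is admissible, so is $\max(r,t)$ for every $t\le R$. We call this operation *raising the floor*.

### 3.1. No Tiny Holes

**Lemma 3.1.** *Let $r$ be admissible, and let $f\ge0$ be Lipschitz with $v_r(f>0)\le\omega_n$. Then*
$$
\int f\,dv_r\le\int|\nabla f|\,r^{1-n},\qquad \int f^2dv_r\le4\,\mathcal E_r(f).
$$

*Proof.* Put $\varphi=fr^{1-n}$. Then
$$
\big(\nabla\varphi,\ (n-1)\varphi/R\big)=r^{1-n}(\nabla f,0)+(n-1)fr^{-n}\,(-\nabla r,\ r/R),
$$
and the last vector has length at most one. Hölder's inequality gives $\int f\,dv_r\le\omega_n^{1/n}\|\varphi\|_{n/(n-1)}$. By (5),
$$
n\int f\,dv_r\le\int|\nabla f|r^{1-n}+(n-1)\int f\,dv_r .
$$
This is the first claim. Applying it to $f^2$ and using Cauchy–Schwarz gives the second. ∎

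The sharp constant in (5) is essential here, since the lemma rests on the difference between $n$ and $n-1$.

For $r=c/\Lambda$, the one-way flux of $\mu$ through a surface is proportional to the integral of $r^{1-n}$ over it. The following consequence therefore rules out tiny holes.

**Corollary 3.2.** *If $r$ is admissible and $A\subset\mathcal X$ has smooth boundary, then*
$$
\int_{\partial A}r^{1-n}\ge C^{-1}\min\{v_r(A),\,v_r(A^c),\,\omega_n\}.
$$

*Proof.* We may assume that $A$ has at most half of the ordinary volume. If $v_r(A)\le\omega_n$, approximate its indicator from inside and apply Lemma 3.1.

Otherwise raise the floor, which can only decrease the left side. If the weighted volume of $A$ reaches $\omega_n$, apply the first case. If it does not, then $R^{-n}{\rm vol}(A)>\omega_n$. On a closed manifold of nonnegative Ricci curvature, the Cheeger constant is at least $C^{-1}$ times the square root of the spectral gap (Ledoux, 2004). Hence $R^{1-n}{\rm area}(\partial A)\ge C^{-1}R^{-n}{\rm vol}(A)\ge C^{-1}\omega_n$. ∎

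### 3.2. Raising the Floor in Small Steps

Cheeger's inequality would now give a relaxation time quadratic in $N$. To make it linear, we combine Maz'ya's method of truncation at level sets (Maz'ya, 2011) with a different floor at each level.

**Lemma 3.3.** *Let $r=c/\Lambda$, and let $f$ be Lipschitz with $\int f\,d\Theta=0$. Then*
$$
\int f^2dv_r\le(8+33\,n\ell N)\,\mathcal E_r(f).
$$

*Proof.* Let $J=\lceil n(\ell-1)\rceil$, so that $J+1\le n\ell$. For $0\le j\le J$ define
$$
r_j=\max\big(r,\ Re^{-(J-j)/n}\big),\qquad v_j=v_{r_j}.
$$
These functions are admissible, with $r_0=r$ and $r_J\equiv R$. Moreover $v_{j+1}\le v_j\le e\,v_{j+1}$, and $\mathcal E_{r_j}\le\mathcal E_r$ because $n\ge2$. Put
$$
s_j=\inf\{s\ge0:\ v_j(|f|>s)\le\omega_n/e\}.
$$
Then $s_0\ge\dots\ge s_J$ and $v_j(|f|>s_j)\le\omega_n/e$. If $s_j>0$, then also $v_j(|f|\ge s_j)\ge\omega_n/e$.

For $j<J$ let $f_j=(\min(|f|,s_j)-s_{j+1})_+$. We have
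$$
v_j(f_j>0)\le e\,v_{j+1}(|f|>s_{j+1})\le\omega_n .
$$
Lemma 3.1, applied with $r_j$, gives
$$
(s_j-s_{j+1})^2\,\omega_n/e\le\int f_j^2dv_j\le4\mathcal E_r(f_j).
$$
At the last level, the second inequality in (5) gives
$$
s_J^2\,\omega_n/e\le R^{-n}\int f^2\le2\mathcal E_r(f).
$$
The gradients of the $f_j$ live on disjoint sets, so $\sum_j\mathcal E_r(f_j)\le\mathcal E_r(f)$. Writing $s_0=s_J+\sum_{j<J}(s_j-s_{j+1})$ and using Cauchy–Schwarz,
$$
s_0^2\le6e\,n\ell\,\mathcal E_r(f)/\omega_n .
$$
Lemma 3.1 also applies to $(|f|-s_0)_+$. Since $v_r(\mathcal X)\le N\omega_n$,
$$
\int f^2dv_r\le2s_0^2N\omega_n+2\int(|f|-s_0)_+^2dv_r\le(12e\,n\ell N+8)\,\mathcal E_r(f).\qquad ∎
$$

Let $\lambda_1$ be the spectral gap of the Jacobi metric. It is the best constant in
$$
\lambda_1\min_a\int(f-a)^2c^{-n}\le\int|\nabla f|^2c^{2-n}.
$$
Since $n\ell N\ge2$, Lemma 3.3 implies
$$
1/\lambda_1\le37\,n\ell N/\Lambda^2. \tag{6}
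$$

### 3.3. From Geometry to Hamiltonian Flights

**Proposition 3.4.** *In the setting of Theorem 2.1, $K$ is self-adjoint and nonnegative on $L^2(\bar\mu)$, and*
$$
n\gamma^2/\lambda_1\le k_{\rm rel}\le C\,(1+n\Gamma^2/\lambda_1).
$$

*Proof.* We work in $L^2(\mu)$, where $X$ is skew-adjoint. Let $\mathcal A=-X^2\ge0$, and let $P$ average over directions. Reversing $u$ reverses time, so $Pe^{tX}P=Pe^{-tX}P$. Hence
$$
K=P\int_0^\infty\gamma e^{-\gamma t}e^{tX}dt\,P=P\,\frac{\gamma^2}{\gamma^2+\mathcal A}\,P .
$$
This proves the first assertion. The Dirichlet form of $K$, on functions of position, is
$$
Q(\varphi)=\langle\varphi,\mathcal A(\gamma^2+\mathcal A)^{-1}\varphi\rangle .
$$

The operator $\mathcal D=P\mathcal AP$ is elliptic on $\mathcal X$, with quadratic form
$$
\|X\varphi\|^2=\frac1n\int b\,c^{2-n}|\nabla\varphi|^2 .
$$
Since $\frac34\le b\le1$, its spectral gap $\lambda$ lies in $[\lambda_1/(2n),\lambda_1/n]$. The inequality $Q(\varphi)\le\|X\varphi\|^2/\gamma^2$ now gives the lower bound on $k_{\rm rel}$.

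For the upper bound we use the following consequence of Bochner's formula, proved in §A.2. For smooth functions $\psi$ of position,
$$
\|\mathcal A\psi\|^2\le C\big(\|\mathcal D\psi\|^2+\Gamma^2\|X\psi\|^2\big). \tag{7}
$$
Let $\varphi$ be smooth with $\bar\mu$-mean zero, and solve $\mathcal D\psi=\varphi$. Then $\psi$ is smooth and $\|X\psi\|^2\le\|\varphi\|^2/\lambda$. Cauchy–Schwarz in the spectral representation of $\mathcal A$ gives
$$
\|\varphi\|^4=\langle\varphi,\mathcal A\psi\rangle^2\le Q(\varphi)\big(\gamma^2\|X\psi\|^2+\|\mathcal A\psi\|^2\big)\le C\,Q(\varphi)\,(1+\Gamma^2/\lambda)\,\|\varphi\|^2 .
$$
Smooth functions are dense, so the upper bound follows. ∎

Together with (6), this proves (3).

### 3.4. Forgetting the Initial Point

In §A.3 we show that, for every $\Theta$, there is a probability measure $\nu_\Theta$ with
$$
K(\Theta,\cdot)\ge p\,\nu_\Theta,\qquad p=\frac{\gamma}{C\Gamma},\qquad \frac{d\nu_\Theta}{d\bar\mu}\le B:=\Big(\frac{C\sqrt n\,\Gamma}{\Lambda}\Big)^nN . \tag{8}
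$$
Because $K$ is nonnegative and self-adjoint,
$$
\|\nu_\Theta K^k-\bar\mu\|_{\rm TV}\le\tfrac12\sqrt B\,e^{-k/k_{\rm rel}} .
$$
This is at most $\frac14$ for $k=\lceil k_{\rm rel}\log(2\sqrt B)\rceil$. After $k+1$ steps, the laws from any two starting points therefore share mass at least $p/2$. Repeating this block $\lceil4/p\rceil$ times proves the upper bound in (4).

For the lower bound, $K^{k_{\rm mix}}-\bar\mu$ has norm at most $\frac12$ on $L^\infty$. By symmetry the same holds on $L^1$, and hence on $L^2$. Thus $(1-1/k_{\rm rel})^{k_{\rm mix}}\le\frac12$, which implies $k_{\rm mix}\ge k_{\rm rel}/2$. ∎

## 4. Landscapes and Distributions of Results

### 4.1. Highly Non-Convex Landscapes

**Corollary 4.1.** *Fix a smooth $F$ on $\mathcal X$ with $\min F=0$, a rate $\gamma>0$ and an energy $E\ge2(1+\max F)$. Let $V=F+\varepsilon$ with $\varepsilon\to0$. The following hold, with constants depending on these fixed data.*

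*(a) Always, $k_{\rm mix}=O(\varepsilon^{-n/2}\log^2(1/\varepsilon))$.*

*(b) Suppose that the zeros of $F$ are finitely many points $z_I$ with Hessians $H_I>0$. Then*
$$
k_{\rm rel}\asymp\log^2(1/\varepsilon),\qquad k_{\rm mix}=O\big(\log^2(1/\varepsilon)\log\log(1/\varepsilon)\big).
$$
*The $\bar\mu$-probability of a small fixed neighborhood of $z_I$ tends to*
$$
(\det H_I)^{-1/2}\Big/\sum_{I'}(\det H_{I'})^{-1/2}. \tag{9}
$$

*(c) Suppose that the zero set $\mathcal Z$ is a finite union of at least two disjoint closed $d$-dimensional submanifolds, with $1\le d<n$ and $F\asymp{\rm dist}(\cdot,\mathcal Z)^2$. Then*
$$
\varepsilon^{-d/2}\lesssim k_{\rm mix}\lesssim\varepsilon^{-d/2}\log^2(1/\varepsilon).
$$

*Proof.* We can choose $L$ and $\Lambda$ independently of $\varepsilon$. Then $\ell\asymp\log(1/\varepsilon)$ and $N=O(\varepsilon^{-n/2})$, which gives (a).

For (b), use Morse coordinates $F=|y|^2$ near $z_I$. The volume element is $(2^{n/2}(\det H_I)^{-1/2}+O(|y|))\,dy$. The $\mu$-measure of the neighborhood is therefore
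$$
2^{n/2-1}n\omega_n(\det H_I)^{-1/2}\log(1/\varepsilon)+O(1).
$$
The rest of $\mathcal X$ has bounded measure. This gives (9) and $N\asymp\log(1/\varepsilon)$, hence the upper bounds.

For the lower bound, take a nonzero smooth $\phi$ with compact support in $(0,1)$, and test $\lambda_1$ with $\phi(\log|y|/\log\sqrt\varepsilon)$. Its energy is $O(1/\log(1/\varepsilon))$, and its unnormalized variance is of order $\log(1/\varepsilon)$. Now apply Proposition 3.4.

For (c), integration in the $n-d$ normal directions shows that a neighborhood of each manifold has measure of order $\varepsilon^{-d/2}$. This gives the upper bound. For the lower bound, test $\lambda_1$ with a fixed smooth function equal to $1$ near one manifold and $0$ near the others. ∎

This singles out BI among the power-law variants $V=(F+\varepsilon)^\eta$. Suppose that $F$ is as in (b), with at least two zeros, and fix a sufficiently large $E$.

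- If $0<\eta<1$, then $F^{-\eta n/2}$ is integrable, so the equilibrium does not concentrate at the minima.
- If $\eta>1$, each basin has measure of order $\varepsilon^{-(\eta-1)n/2}$. The test function from (c) shows that $k_{\rm rel}$ is at least of that order.

Only $\eta=1$ gives both concentration and polylogarithmic mixing.

### 4.2. Many Basins in High Dimension

The polynomial constant in Theorem 2.1 matters when $N$ is small. On the unit sphere, take arbitrary points $z_1,\dots,z_q$ and numbers $\varepsilon_i\in[\varepsilon,1/n]$. Define the smoothed minimum
$$
V=\Big(\sum_{i=1}^qF_i^{-n/2}\Big)^{-2/n},\qquad F_i=\varepsilon_i+1-\langle\Theta,z_i\rangle^2,\qquad E=4\sqrt n .
$$
The vector $(\nabla\sqrt V,\sqrt V/R)$ is a combination of the vectors $(\nabla\sqrt{F_i},\sqrt{F_i}/R)$. The weights are $(V/F_i)^{(n+1)/2}$, and their sum is at most one. Each of these vectors has length at most $\sqrt{1+1/n}/R$, and $V^2/E^2=O(1/n)$. So we may take $\Lambda=1+C/n$.

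Differentiating $\nabla V=\sum_i(V/F_i)^{n/2+1}\nabla F_i$, and using $|\nabla F_i|^2\le4F_i$ and $|\nabla V|^2\le4V$, shows that we may take $L=Cn$. In polar coordinates about each $z_i$,
$$
N\le C\,q\,n\int_0^\pi\frac{\sin^{n-1}\theta\,d\theta}{(\varepsilon+\sin^2\theta)^{n/2}}\le C\,q\,n\log(1/\varepsilon).
$$
With $\gamma=\Gamma=O(\sqrt n)$, Theorem 2.1 gives $k_{\rm rel}\le Cqn^4\log^2(q/\varepsilon)$. Hence $k_{\rm mix}$ is polynomial in $n$, $q$ and $\log(1/\varepsilon)$.

Guarantees of this kind for Gaussian mixtures are known through simulated tempering (Ge et al., 2018). BBI needs no temperature ladder, and Theorem 2.1 needs no mixture structure.

### 4.3. Multi-Basin Functions with a Stopping Rule

The original BBI algorithm terminates when $V$ falls below a threshold. Mixing does not determine the law at such a stopping time, and formula (9) is in general false for it.

**Theorem 4.2.** *Let $V\ge0$ be smooth on $\mathcal X$, with a finite nonempty set of zeros $z_I$ and Hessians $m_I^2\,\mathrm{Id}$, where $m_I>0$. Fix $E\ge2\max V$, $\gamma>0$ and an initial state with $V>0$. Let $p_I(\varepsilon)$ be the probability that $z_I$ is the nearest zero when $V$ first reaches $\varepsilon$. Then*
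$$
\lim_{\varepsilon\to0}p_I(\varepsilon)=m_I^{2-n}\Big/\sum_{I'}m_{I'}^{2-n}.
$$

The proof is in §A.5. The intuition is that of gluing conditions for diffusions on graphs (Freidlin & Wentzell, 1993). Near a zero, the Jacobi metric is a long tube with coordinate $\log|\Theta-z_I|$. Its volume per unit coordinate is proportional to $m_I^{-n}$, and the diffusivity along it is proportional to $m_I^2$. First arrival is governed by their product.

In two dimensions, all isotropic minima thus become equally likely, however flat they are. De Luca & Silverstein (2022) measured a ratio close to the volume ratio $1.93$ in a two-basin experiment. That experiment used a finite threshold and a different bounce schedule, so the theorem does not contradict the measurement.

## 5. Discussion

On the sphere and torus, phase space volume both determines the equilibrium of BBI and bounds the time needed to reach it. The number and arrangement of the barriers matter only through this volume and the smoothness constants. The resulting prediction for the distribution over minima is valid for a run with a small positive floor, observed after enough bounces. It can fail for a run stopped at a loss threshold.

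Our results concern the exact flow with Poisson bounces. They do not cover discretization error, progress-dependent bounces or minibatches. Two further questions remain open here. One is the treatment of $\mathbb R^n$, where the boundary of $\{V<E\}$ must be controlled. The other is the stopped distribution for anisotropic minima.

## A. Appendix: Further Details

### A.1. The Sobolev Inequality in (5)

Brendle (2021, Theorem 1) proves that a closed $n$-dimensional submanifold of $\mathbb R^{n+2}$, with mean curvature vector $\mathbf H$, satisfies
$$
n\omega_n^{1/n}\|\varphi\|_{n/(n-1)}\le\int\sqrt{|\nabla\varphi|^2+|\mathbf H|^2\varphi^2}
$$
for smooth positive $\varphi$. Approximation extends this to Lipschitz $\varphi\ge0$. For the sphere, $|\mathbf H|=n/\rho=(n-1)/R$.

For the torus, let $\chi$ be the probability density proportional to $\prod_i\cos^2(x_i/2\rho)$ on $[-\pi\rho,\pi\rho]^n$. It satisfies
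$$
\int\nabla\chi=0,\qquad \int|\nabla\chi|^2/\chi=n/\rho^2=(n-1)^2/R^2 .
$$
Let $\chi_a$ be its translate by $a\in\mathcal X$. The function $\varphi\chi_a$ vanishes on the boundary of a fundamental cube. The sharp Euclidean Sobolev inequality (see Maz'ya, 2011) therefore gives
$$
n\omega_n^{1/n}\|\varphi\chi_a\|_{n/(n-1)}\le\int|\chi_a\nabla\varphi+\varphi\nabla\chi_a| .
$$
Integrate over $a$. By Minkowski's inequality, the left side becomes at least $n\omega_n^{1/n}\|\varphi\|_{n/(n-1)}$. On the right, Cauchy–Schwarz with weight $\chi_a$ bounds the $a$-integral pointwise by $\sqrt{|\nabla\varphi|^2+n\varphi^2/\rho^2}$.

### A.2. Curvature and the Proof of (7)

Write $c^2=\Phi(V)$ with $\Phi(s)=s/(1-s^2/E^2)$. On $[0,E/2]$ we have $1\le\Phi'\le3$ and $|\Phi''|\le C/E$. In particular $|\nabla V|\le2c\Lambda$. Also $c^2\le E$, and
$$
2c\nabla^2c=\Phi'\nabla^2V+\Phi''\,\nabla V\otimes\nabla V-2\nabla c\otimes\nabla c .
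$$
It follows that
$$
\|c\nabla^2c\|_{\rm op}\le C\Gamma^2,\qquad |X_0b|\le c|\nabla b|\le2\Lambda . \tag{10}
$$
Let $\kappa_0\in\{0,\rho^{-2}\}$ be the curvature of $\mathcal X$. For vectors $e_1,e_2$ orthonormal in $\mathcal X$, the sectional curvature of $g$ is
$$
c^2\kappa_0+c\,\big(\nabla^2c(e_1,e_1)+\nabla^2c(e_2,e_2)\big)-|\nabla c|^2 .
$$
Hence ${\rm Ric}_g\ge-Cn\Gamma^2$.

Now $X_0^2\psi$ is the $g$-Hessian of $\psi$ evaluated on the unit velocity. Averaging over directions gives
$$
PX_0^2\psi=\frac{\Delta_g\psi}n,\qquad
P(X_0\psi)^2=\frac{|\nabla\psi|_g^2}n,\qquad
P(X_0^2\psi)^2=\frac{(\Delta_g\psi)^2+2|{\rm Hess}_g\psi|^2}{n(n+2)} .
$$
Bochner's formula states that $\int|{\rm Hess}_g\psi|^2=\int(\Delta_g\psi)^2-\int{\rm Ric}_g(\nabla\psi,\nabla\psi)$, with respect to the Jacobi volume. So in the norm of $L^2(c^{-n}d\Theta\,du)$,
$$
\|X_0^2\psi\|^2\le3\|PX_0^2\psi\|^2+C\Gamma^2\|X_0\psi\|^2 .
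$$
Finally $X^2\psi=b^2X_0^2\psi+b(X_0b)X_0\psi$. Since $b$ depends only on position and lies in $[\frac34,1]$, (10) gives (7).

### A.3. Short Flights and the Proof of (8)

Fix $\Theta$ and put $c_0=c(\Theta)$. Use flat coordinates $x$ centered at $\Theta$ on the torus, and stereographic coordinates on the sphere. Then $g=\tilde c^{-2}|dx|^2$, with $\tilde c=c$ or $\tilde c=c\,(1+|x|^2/4\rho^2)$ respectively.

Set $y=\Gamma x/c_0$, and note that $c_0/\Gamma\le R$. On $|y|\le\frac12$, the function $\tilde c$ is comparable to $c_0$. By (2) and (10), the first two $y$-derivatives of $\phi=\log\tilde c$ have operator norms at most $C$ there. The geodesic equation is
$$
y''=2(y'\cdot\nabla\phi)\,y'-|y'|^2\nabla\phi .
$$
For $|y'|\le1$, its right side is $O(|y'|^2)$ and has derivative $O(|y'|)$ in $(y,y')$. By Gronwall's inequality, there is an absolute $\delta_0\in(0,\frac14]$ such that the map $y'(0)\mapsto y(1)$ has derivative within $\frac12$ of the identity on $|y'(0)|\le\delta_0$. On that ball it is injective, has Jacobian at least $2^{-n}$, and takes values in $|y|\le\frac12$.

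A flight with direction $u$ and Jacobi length $s$ corresponds to $y'(0)=\Gamma su$. Since $ds/dt=b$, the conditional density of $s$ given $u$ lies in $[\gamma/4,4\gamma/3]$ for $s\le\delta_0/\Gamma$. So the event $\Gamma s\in[\delta_0/2,\delta_0]$ has probability at least $\gamma/(C\Gamma)$. Let $\nu_\Theta$ be the law of the endpoint conditioned on this event.

Under this conditioning, $y'(0)$ has Lebesgue density at most $C^n/\omega_n$, and so does $y(1)$. Relative to the Jacobi volume in the chart, the endpoint therefore has density at most $(C\Gamma)^n/\omega_n$. On the torus, the ball $|x|\le R/2$ covers each point at most $(1+\sqrt n)^n$ times. The total mass of $\mu$ is $N\omega_n/\Lambda^n$, and (8) follows.

### A.4. Sharpness in Theorem 2.1

By scaling take $\rho=1$. Choose two points at distance $\pi$, and let $d(\Theta)$ be the distance to the nearer one. For small $\delta>0$ put $\alpha=\sqrt\delta$. Choose a smooth profile $\zeta$ with $0\le\zeta'\le1$ such that

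- $\zeta=0$ on $[0,\alpha]$,
- $\zeta'=1$ on $[2\alpha,1/(2n)]$,
- $\zeta'=0$ beyond $1/n$.

Set $c=\delta+\zeta(d)$, $E=4$ and $V=\Phi^{-1}(c^2)$. Then $c\le2/n$ and $R\ge\frac12$. We may take $\Lambda^2=1+16/n^2$, so that $\Lambda^n\le C$.

Let $\delta\to0$ with $n$ fixed, so that $\ell\sim\log(1/\delta)$. The two flat bottoms have Jacobi volume of order $\delta^{-n/2}$. On $4n\alpha\le d\le1/(2n)$ we have $c\ge(1-\frac1{2n})d$. Hence $\{d\ge4n\alpha\}$ has Jacobi volume $O(\log(1/\delta))$, which is negligible.

Let $f$ equal $+1$ and $-1$ on the two components of $\{d\le4n\alpha\}$. Let it vanish for $d\ge1/(2n)$, and interpolate linearly in $\log d$. Its mean is zero by symmetry, and
$$
\int f^2c^{-n}\ge C^{-1}N\omega_n,\qquad
\int|\nabla f|^2c^{2-n}\le\frac{4n\omega_n}{\log(1/(8n^2\alpha))}\le\frac{Cn\omega_n}\ell .
$$
Proposition 3.4 gives $k_{\rm rel}\ge n\gamma^2/\lambda_1\ge C^{-1}\gamma^2\ell N$. Since $\Lambda\ge1$, this completes the proof of Theorem 2.1. ∎

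### A.5. Proof of Theorem 4.2

Here constants may depend on all the fixed data. Let $Z_t=(\Theta_t,u_t)$ be the process on the phase space over $\{V>0\}$. Its generator is $\mathcal L=X+\gamma(P-1)$, and the now infinite measure $\mu$ is invariant.

**Functions near a zero.** Use the chart of §A.3 centered at $z_I$, in which (1) holds with $\tilde c$ in place of $c$. Put $a_I=m_I/\sqrt2$ and $\sigma=u\cdot x/|x|$. Taylor expansion gives $\tilde c=a_I|x|+O(|x|^2)$ and $\nabla\tilde c=a_Ix/|x|+O(|x|)$. Therefore
$$
X\log|x|=a_I\sigma+O(|x|),\qquad X\sigma=O(|x|).
$$
In particular no zero is reached in finite time, and the transition semigroup $T_t$ preserves continuous functions of compact support.

Choose $\beta\in(0,\frac12]$ such that $\theta_I=\beta a_I/\gamma\le\frac12$ for all $I$. Near $z_I$ define
$$
h_I=-\log|x|-a_I\sigma/\gamma,\qquad w_I=\frac{|x|^\beta}{1-\theta_I\sigma}.
$$
Extend both by smooth cutoffs in position, with disjoint supports for different $I$. Since $P\sigma=0$, near $z_I$ we obtain
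$$
f_I:=\mathcal Lh_I=O(|x|),\qquad
\mathcal Lw_I=\gamma|x|^\beta\Big(P\frac1{1-\theta_I\sigma}-1\Big)+O(|x|^{1+\beta}).
$$
The bracket is at least $\theta_I^2/n$. Put $w=\sum_Iw_I$, and let $\mathcal C$ be the compact set obtained by removing sufficiently small neighborhoods of the zeros. Outside $\mathcal C$,
$$
\mathcal Lw\ge C^{-1}|x|^\beta,\qquad \mathcal L\Big(\sum_Ih_I-w\Big)\le0 . \tag{11}
$$

The bounce part of $\mathcal Lh_I$ averages to zero over directions. The divergence theorem, with $P\sigma^2=1/n$, then gives
$$
\int f_I\,d\mu=-\lim_{s\to0}\int_{|x|=s}\tilde c^{\,1-n}P(h_I\sigma)\,dS=\frac{\omega_n}{\gamma}\,a_I^{2-n}. \tag{12}
$$

**Uniqueness of the invariant measure.** The exponential map is a local diffeomorphism. Short flights therefore give $K(\Theta,\cdot)$ a positive density near $\Theta$, locally uniformly in $\Theta$. The set $\{V>0\}$ is connected because $n\ge2$. So, uniformly over any compact set of initial states, finitely many short flights produce a law that dominates a multiple of $\mu$ on any prescribed compact set.

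The flow preserves $\mu$. It follows that, for any set $A$ with $\mu(A)>0$, the process spends a fixed positive time in $A$ within a bounded horizon, with probability bounded below on each compact set of initial states.

By (11), $\sum_Ih_I-w$ gives a local supermartingale, bounded below, until the process enters $\mathcal C$. This function tends to infinity at the zeros. Hence almost surely some compact set is visited at arbitrarily late times. By the conditional Borel–Cantelli lemma, every set of positive $\mu$-measure is occupied for infinite time, from every initial state.

This is Harris recurrence. A Harris recurrent process has only one $\sigma$-finite invariant measure up to a constant factor (Azéma et al., 1967).

**Occupation before stopping.** Let $\tau$ be the first time that $V=\varepsilon$. It has finite mean, by the uniform accessibility just shown, applied to the compact set $\{V\ge\varepsilon\}$. Define
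$$
\nu_\varepsilon(A)=\mathbb E\int_0^\tau1_A(Z_t)\,dt,\qquad M_\varepsilon=\nu_\varepsilon(\mathcal C).
$$
Dynkin's formula for $h_I$, and for the bounded function $w$, gives
$$
\tfrac12p_I(\varepsilon)\log(1/\varepsilon)=\nu_\varepsilon(f_I)+O(1),\qquad
\int_{\mathcal C^c}|x|^\beta d\nu_\varepsilon\le C(1+M_\varepsilon). \tag{13}
$$
Summing the first relation over $I$ and using the second shows that $M_\varepsilon\to\infty$.

By the second relation, every sequence $\varepsilon\to0$ has a subsequence along which $\nu_\varepsilon/M_\varepsilon$ converges vaguely to a Radon measure $\nu$, with $\nu(\mathcal C)\ge1$. For continuous $\varphi$ of compact support, the Markov property gives
$$
|\nu_\varepsilon(T_t\varphi-\varphi)|=\Big|\mathbb E\Big(\int_\tau^{\tau+t}-\int_0^t\Big)\varphi(Z_s)\,ds\Big|\le2t\|\varphi\|_\infty .
$$
Thus $\nu$ is invariant, and so $\nu=\kappa\mu$ for some $\kappa>0$.

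Since $f_I=o(|x|^\beta)$ at the zeros, (13) also gives $\nu_\varepsilon(f_I)/M_\varepsilon\to\nu(f_I)$. By (12) and (13), along the subsequence
$$
\frac{p_I(\varepsilon)\log(1/\varepsilon)}{2M_\varepsilon}\longrightarrow\frac{\kappa\,\omega_n}{\gamma}\,a_I^{2-n}.
$$
Dividing by the sum over $I$ gives the stated limit, which does not depend on the subsequence. ∎
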